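# A GLOBAL BOUNDED DETERIORATION PROPERTY AND AN ACCELERATED NEWTON-LIKE METHOD FOR SMOOTH STRONGLY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a convex function whose curvature lies between $M/\kappa$ and $M$, where neither the positive definite matrix $M$ nor the number $\kappa$ is known. We construct positive definite updates whose deterioration relative to $M$ is bounded at any distance from the solution. The resulting line search method reduces the objective gap by a factor $\varepsilon$ within

$$O\left(\sqrt{\kappa\ell(\ell+\Psi)}+\frac{\Psi}{\ln(2+\Psi/(\kappa\ell))}\right)$$

line searches, where $\Psi$ is the log-determinant divergence of the initial matrix from $M$ and $\ell=\ln((2+\kappa+\Psi)/\varepsilon)$. For small $\varepsilon$, this is the complexity of Nesterov's method with the best preconditioner. If $\kappa\ge2$, $\varepsilon\le1/(2+\kappa+\Psi)$ and the dimension is large enough, no deterministic first-order line search method improves the bound by more than a constant factor. If the Hessian is Lipschitz continuous near the solution, the method eventually coincides with the unit-step BFGS method and converges q-superlinearly.

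## 1. Introduction

Our subject is the problem

**[UMP]**
$$\text{minimize } f(x),\qquad x\in R^n,$$

for a differentiable function $f$ that satisfies the following condition.

**(A1)** There exist a symmetric positive definite matrix $M$ and a number $\kappa\ge1$ such that, for all $x,s\in R^n$,
$$\frac1{2\kappa}s^TMs\le f(x+s)-f(x)-\nabla f(x)^Ts\le\frac12s^TMs .$$

Let $x_*$ be the minimizer and $f_*=f(x_*)$. Given $x_0$ and $\varepsilon\in(0,1)$, we look for a point $x$ with
$$f(x)-f_*\le\varepsilon\,(f(x_0)-f_*).\tag{1.1}$$

Every strongly convex function with a Lipschitz gradient satisfies (A1) for many pairs $(M,\kappa)$. The least admissible $\kappa$ is invariant under linear changes of variables, and it can be far smaller than the Euclidean condition number. If $M$ and $\kappa$ were known, Nesterov's method [13], preconditioned by $M$, would reach (1.1) in $O(\sqrt\kappa\ln(2/\varepsilon))$ iterations.

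Newton-like methods try to find a good metric while they run. They search along $-B_k^{-1}\nabla f(x_k)$ and correct $B_k$ as they go. Yabe and Yamaki [17] showed that the symmetric positive definite solutions of $B_+s=z$, which they call *SSP-matrices*, have the general form
$$B_+=C-\frac{Css^TC}{s^TCs}+\frac{zz^T}{s^Tz}+(s^TCs)ww^T,\tag{1.2}$$
where $C$ is positive definite, $s^Tz>0$ and $w^Ts=0$. The BFGS update takes the previous matrix for $C$, the gradient difference for $z$, and $w=0$. They extended the bounded deterioration property of Broyden, Dennis and Moré [1] to (1.2), and deduced local q-superlinear convergence for a family of updates.

We ask what the freedom in $C$, $z$ and $w$ can achieve globally. How fast can a method be if it has to learn $M$, and what does the learning cost? We measure the distance from a positive definite matrix $B$ to $M$ by the convex function of Byrd and Nocedal [2],
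$$\psi(B)=\operatorname{tr}(M^{-1}B)-\ln\det(M^{-1}B)-n\ \ge0 .$$
For an initial matrix $B_{\rm in}$, put
$$\Psi=\psi(B_{\rm in}),\qquad \ell=\ln\frac{2+\kappa+\Psi}{\varepsilon},\qquad T=\sqrt{\kappa\ell(\ell+\Psi)}+\frac{\Psi}{\ln(2+\Psi/(\kappa\ell))}.\tag{1.3}$$

Several results bear on these questions. For the BFGS method with Wolfe line searches, the estimate of Jin, Jiang and Mokhtari [6], written in the metric $M$, gives $O(\Psi+\kappa\ln(2/\varepsilon))$ iterations. Kunstner et al. [8] and Gao et al. [4] learn preconditioners that compete with the best one in a given set, with rates that are likewise linear in the preconditioned condition number. Line search methods that are accelerated in a fixed metric go back to Nemirovsky and Yudin [12]; see also [14] and, for the role of forgetting old gradients, [9]. Jiang and Mokhtari [5] and Mokhtari and Patitucci [11] use Hessian approximations inside accelerated proximal extragradient schemes. The strongly convex method of [11] has both an accelerated linear rate and a superlinear rate, but its linear rate refers to the Euclidean condition number, and it requires the convexity modulus. For quadratic functions, trace and determinant bounds on the conjugate gradient method are due to Kaporin [7].

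Our aim is to show that the answer is $T$. We give one method, which uses none of $M$, $\kappa$ and $\varepsilon$, and prove the following.

1. Under (A1), it reaches (1.1) within $O(T)$ line searches, simultaneously for all admissible pairs $(M,\kappa)$ (Theorem 2). Each search can be done with $O(\ln 2\kappa)$ evaluations of $f$ and $\nabla f$.
2. If $\kappa\ge2$, $\varepsilon\le1/(2+\kappa+\Psi)$ and $n\ge T$, then every deterministic first-order line search method needs at least $T/224-1$ searches in the worst case (Theorem 3).
3. If (A1) holds and the Hessian is Lipschitz continuous near $x_*$, all but finitely many iterations are unit BFGS steps, and the convergence is q-superlinear (Theorem 4).

We know of no earlier Newton-like method whose rate is accelerated with respect to the best unknown metric. The method relaxes the usual secant condition in some iterations, by choosing $z$ in (1.2) different from the gradient difference.

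Section 2 describes the method and proves its global bounded deterioration property. In Section 3 we apply this property. Subsections 3.1, 3.2 and 3.3 contain the three results above, and Subsection 3.4 gives examples. Section 4 discusses the scope of the results.

We write $\|v\|$ for the Euclidean norm, and $\|v\|_S=(v^TSv)^{1/2}$ for a positive definite matrix $S$. The symbol $\succeq$ denotes the positive semidefinite order.

## 2. The Updates and Their Bounded Deterioration Property

Fix $0<c_1<1/2$ and $c_1<c_2<1$, and set
$$c=c_1(1-c_2),\qquad \nu=c/1000 .$$

For $0<b_1<b_2$, a *search from $x$ along $d$ with slopes $(b_1,b_2)$* returns any $t\ge0$ such that
$$f(x+td)\le f(x)-b_1t,\qquad \nabla f(x+td)^Td\ge-b_2 .\tag{2.1}$$
It returns $0$ if $0$ is admissible, and otherwise it returns $1$ if $1$ is admissible. An admissible $t$ exists because $f$ is bounded below: take the least $t\ge0$ satisfying the second inequality.

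Let $g=\nabla f(x)\ne0$, let $B$ be positive definite, and let $\gamma=g^TB^{-1}g$. A *Newton-like step from $x$ with $B$* is $s=-\alpha B^{-1}g$, where $\alpha$ comes from a search with slopes $(c_1\gamma,c_2\gamma)$. These are the usual Wolfe conditions. With such a step we associate
$$y=\nabla f(x+s)-g,\qquad \tau=\frac{y^TB^{-1}y}{s^Ty}.$$
We have $s^Ty\ge(1-c_2)\alpha\gamma$, $s^TBs=\alpha^2\gamma$ and $(s^Ty)^2\le(s^TBs)(y^TB^{-1}y)$. Hence
$$f(x)-f(x+s)\ge c_1\alpha\gamma\ge c\gamma\,\frac{s^TBs}{s^Ty}\ge\frac{c\gamma}{\tau}.\tag{2.2}$$

In addition to $B_k$, the method stores an average $a_k$ of earlier gradients and a decreasing bound $h_k$ on $a_k^TB_k^{-1}a_k$. We assume $x_0\ne x_*$.

**Algorithm [ANL]**

**Step 0.** Set $B=B_{\rm in}$. For $j=0,1,\dots$, compute a Newton-like step from $x_0$ with $B$. If $\tau\le j+7$, leave this loop; otherwise replace $B$ by $B+yy^T/s^Ty$. Then set $B_0=B$, $a_0=\nabla f(x_0)$, $h_0=4a_0^TB_0^{-1}a_0$ and $k=0$.

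**Step 1.** Search from $x_k$ along $-B_k^{-1}a_k$ with slopes $(h_k/4,h_k/2)$. Set $\bar x_k=x_k-t_kB_k^{-1}a_k$ and $g_k=\nabla f(\bar x_k)$. If $g_k=0$, set $x_{k+1}=\bar x_k$ and stop.

**Step 2.** Compute a Newton-like step $s_k$ from $\bar x_k$ with $B_k$, with associated quantities $\alpha_k,\gamma_k,y_k,\tau_k$. Set $x_{k+1}=\bar x_k+s_k$.

**Step 3.** If $\gamma_k\le h_k/4$, call $k$ a *secant iteration* and set $\lambda_k=1$. Otherwise call it an *averaging iteration* and set $\lambda_k=h_k/(8\gamma_k)<1/2$. Set
$$a_{k+1}=(1-\lambda_k)a_k+\lambda_kg_k,\qquad h_{k+1}=\frac{h_k}{1+\nu\lambda_k}.$$

**Step 4.** In a secant iteration, form
$$\tilde B_k=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}=B_k-\frac{g_kg_k^T}{\gamma_k}+\frac{y_ky_k^T}{s_k^Ty_k}.$$
Set $B_{k+1}=\tilde B_k$ if
$$s_k^Ty_k\ge\tfrac12s_k^TB_ks_k\quad\text{and}\quad g_k^T\tilde B_k^{-1}g_k\le\tfrac12h_k,\tag{2.3}$$
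and $B_{k+1}=\frac12(B_k+\tilde B_k)$ otherwise. In an averaging iteration, set
$$C_k=B_k-\frac{\lambda_k}{2h_k}a_{k+1}a_{k+1}^T,\qquad B_{k+1}=C_k+\chi_k\frac{y_ky_k^T}{s_k^Ty_k},\tag{2.4}$$
where $\chi_k=1$ if $\tau_k>7$ and $\chi_k=0$ otherwise. Increase $k$ by one and return to Step 1. □

We put $\chi_k=0$ in secant iterations. If the inverse matrix is updated, an iteration costs $O(n^2)$ operations apart from its two searches.

Apart from the BFGS update, every update above has the form $C+\vartheta yy^T/s^Ty$ with $C$ positive definite and $\vartheta\ge0$. This is (1.2) with $z=Cs+\vartheta y$ and with $w$ a multiple of $y/s^Ty-Cs/s^TCs$. Gradient averaging and the search in Step 1 follow Wolfe's conjugate subgradient method [16]. Lukšan and Vlček [10] combined such averages with variable metric updates, and the correction along $y_k$ resembles Shor's space dilation [15]. What produces acceleration here is the subtraction in (2.4), whose size is tied to the averaging weight.

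**Lemma 1** *For every $k$, the matrix $B_k$ is positive definite and $a_k^TB_k^{-1}a_k\le h_k$.*

*Proof.* The claim holds for $k=0$. Assume it for $k$, and omit the subscript $k$.

In a secant iteration, $a_+=g$ and $\tilde B$ is positive definite. Either (2.3) holds or $B_+\succeq B/2$. In both cases $g^TB_+^{-1}g\le h/2\le h_+$.

In an averaging iteration, Step 1 gives $g^TB^{-1}a\le h/2$. Therefore
$$a_+^TB^{-1}a_+\le(1-\lambda)^2h+\lambda(1-\lambda)h+\lambda^2\gamma=(1-\tfrac78\lambda)h.\tag{2.5}$$
Thus $C\succeq(1-\lambda/2)B$ is positive definite, and
$$a_+^TB_+^{-1}a_+\le\frac{1-7\lambda/8}{1-\lambda/2}\,h\le(1-\tfrac38\lambda)h\le h_+ .\qquad\square$$

For any positive definite matrix $M$, define
$$\rho_k=\frac{\|a_{k+1}\|_{M^{-1}}^2}{h_k},\qquad \theta_k=\frac{\|y_k\|^2_{M^{-1}}}{s_k^Ty_k}.$$
Under (A1) we have $\theta_k\le1$, by the cocoercivity of the gradient ([13], Theorem 2.1.5, in the norm $\|\cdot\|_M$).

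The next theorem is our bounded deterioration property. In Theorem 3 of [17], the deterioration is proportional to the error of the secant pair. Here it is at most $2\lambda_k$, which is a number chosen by the algorithm.

**Theorem 1** *Under (A1), every iteration satisfies*
$$\psi(B_{k+1})\le\psi(B_k)+2\lambda_k-\tfrac12\lambda_k\rho_k-\tfrac12\chi_k\ln\tau_k.\tag{2.6}$$
*Each replacement of $B$ in Step 0 decreases $\psi$ by at least $\frac12\ln\tau$.*

*Proof.* We omit the subscript $k$. Suppose that $\tau>7$ and that $C\preceq B$ is positive definite. Since $\ln(1+\tau)>2$,
$$\psi\Bigl(C+\frac{yy^T}{s^Ty}\Bigr)-\psi(C)=\theta-\ln\Bigl(1+\frac{y^TC^{-1}y}{s^Ty}\Bigr)\le\theta-1-\tfrac12\ln\tau .$$
With $C=B$, this proves the assertion about Step 0.

In an averaging iteration, (2.5) gives
$$\psi(C)-\psi(B)\le-\tfrac12\lambda\rho-\ln(1-\lambda/2)\le\lambda-\tfrac12\lambda\rho .$$
Consequently, for any positive definite $M$,
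$$\psi(B_+)\le\psi(B)+\lambda-\tfrac12\lambda\rho+\chi\,(\theta-1-\tfrac12\ln\tau).\tag{2.7}$$
This implies (2.6), because $\theta\le1$.

In a secant iteration, $B_+=B+\vartheta(yy^T/s^Ty-gg^T/\gamma)$ with $\vartheta\in\{1/2,1\}$. The trace of $M^{-1}B$ changes by $\vartheta(\theta-\rho h/\gamma)\le1-2\rho$. Moreover $\det B_+\ge\frac12\det B$. For $\vartheta=1$, this follows from $\det\tilde B/\det B=s^Ty/s^TBs$ and (2.3). For $\vartheta=1/2$, it follows from $B_+\succeq B-gg^T/(2\gamma)$. Hence $\psi(B_+)\le\psi(B)+2-2\rho$, which implies (2.6). □

## 3. Application to Convergence Analysis

### 3.1. Global complexity

Write $\Delta_k=f(x_k)-f_*$ and $\delta_k=\Delta_k-\Delta_{k+1}\ge0$. Define affine functions by $m_0(x)=f(x_0)+a_0^T(x-x_0)$ and
$$m_{k+1}(x)=(1-\lambda_k)m_k(x)+\lambda_k\bigl(f(\bar x_k)+g_k^T(x-\bar x_k)\bigr).$$
Then $\nabla m_k=a_k$, and $m_k\le f$ by convexity. Put
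$$e_k=f(x_k)-m_k(x_k)\ge0,\qquad K=2/c_1>4,\qquad V_k=e_k+2K\Delta_k .$$

The following lemma shows that $V_k$ decreases as fast as $h_k$, except for the terms $\lambda_k\rho_k$. The same terms occur with a negative sign in (2.6). Thus a delay in the minimization is paid for by an improvement of the matrix.

**Lemma 2** *Let $f$ be convex, and let $M$ be any positive definite matrix. Suppose that $\|x_k-x_*\|_M^2\le2\kappa\Delta_k$ for all $k\ge j$. For $N\ge j$, set*
$$P=\sum_{k=j}^{N-1}\lambda_k\rho_k,\qquad S=\sum_{k=j}^{N-1}\frac{\delta_k}{h_k}.$$
*Then*
$$\frac{V_N}{h_N}\le\frac{V_j}{h_j}+\kappa P,\qquad S\le\frac{V_j}{h_j}+5\nu\kappa P.\tag{3.1}$$

*Proof.* Lemma 1 and the search in Step 1 give
$$f(\bar x_k)-m_k(\bar x_k)\le e_k+t_kh_k\le e_k+4\bigl(f(x_k)-f(\bar x_k)\bigr).$$
In an averaging iteration $g_k^TB_k^{-1}a_k\le h_k/2\le2\gamma_k$, and in a secant iteration $a_{k+1}=g_k$. In both cases
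$$-a_{k+1}^Ts_k=\alpha_kg_k^TB_k^{-1}a_{k+1}\le2\alpha_k\gamma_k\le K\bigl(f(\bar x_k)-f(x_{k+1})\bigr).$$
Since $f(x_{k+1})\le f(\bar x_k)$, we obtain
$$e_{k+1}\le(1-\lambda_k)\bigl(f(\bar x_k)-m_k(\bar x_k)\bigr)-a_{k+1}^Ts_k\le(1-\lambda_k)e_k+K\delta_k .$$
Multiplication by $1+\lambda_k\le2$ yields
$$V_{k+1}+\lambda_ke_{k+1}\le V_k.\tag{3.2}$$

Next, $m_{k+1}(x_*)\le f_*$ implies
$$\Delta_{k+1}\le e_{k+1}+a_{k+1}^T(x_{k+1}-x_*)\le e_{k+1}+\sqrt{2\kappa\rho_kh_k\Delta_{k+1}} .$$
Hence $\Delta_{k+1}\le2e_{k+1}+2\kappa\rho_kh_k$. With $\beta=1/(1+4K)$, it follows that $e_{k+1}\ge\beta V_{k+1}-\kappa\rho_kh_k$. Substitution into (3.2) gives
$$(1+\beta\lambda_k)V_{k+1}\le V_k+\kappa\lambda_k\rho_kh_k .$$
Because $\nu\le\beta/2$, we have $(\beta-\nu)V_{k+1}\ge K\beta\Delta_{k+1}\ge\Delta_{k+1}/5$. Divide by $h_k$, use $1/h_{k+1}=(1+\nu\lambda_k)/h_k$, and sum. The result is
$$\frac{V_N}{h_N}+\frac15\sum_{k=j}^{N-1}\frac{\lambda_k\Delta_{k+1}}{h_k}\le\frac{V_j}{h_j}+\kappa P,\tag{3.3}$$
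which contains the first inequality of (3.1). For the second, we sum the identity
$$\frac{\delta_k}{h_k}=\frac{\Delta_k}{h_k}-\frac{\Delta_{k+1}}{h_{k+1}}+\nu\frac{\lambda_k\Delta_{k+1}}{h_k}$$
and use (3.3), $\Delta_j\le V_j/(2K)$ and $1/(2K)+5\nu\le1$. □

We can now prove the main theorem.

**Theorem 2** *Let $(M,\kappa)$ be any pair for which (A1) holds, let $B_{\rm in}$ be symmetric positive definite, and let $0<\varepsilon<1$. Then Algorithm [ANL] reaches (1.1) after $O(T)$ searches, including those of Step 0, where $T$ is given by (1.3). The implied constant depends only on $c_1$ and $c_2$.*

*Proof.* All implied constants in this proof depend only on $c_1$ and $c_2$.

We begin with Step 0. If it makes $J$ replacements, Theorem 1 gives
$$\tfrac12J\ln(J+6)\le\sum_{j=0}^{J-1}\ln(j+7)\le2\Psi .$$
So the loop ends, with $J\le2\Psi$, $J=O(\Psi/\ln(2+\Psi))$ and $\psi(B_0)\le\Psi$. Applying (2.2) to its last step, we find
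$$h_0\le4(2\Psi+7)\Delta_0/c .\tag{3.4}$$
Every eigenvalue $\xi$ of $M^{-1}B_0$ satisfies $\xi/2-1\le\xi-1-\ln\xi\le\Psi$. Together with (A1), this shows
$$\Delta_0\le\frac\kappa2\|a_0\|_{M^{-1}}^2\le\frac{\kappa(\Psi+1)}4h_0 .$$
Since $e_0=0$, we have $V_0/h_0=O(\kappa(1+\Psi))$.

Now let $N$ be an index with $\Delta_N>\varepsilon\Delta_0$, and put $\Lambda=\sum_{k<N}\lambda_k$. It suffices to show that $N=O(T)$. By (A1), Lemma 2 applies with $j=0$. Summing (2.6), we obtain
$$P+\sum_{k<N}\chi_k\ln\tau_k\le2\Psi+4\Lambda.\tag{3.5}$$
Also $h_N\le h_0e^{-\nu\Lambda/2}$. Thus (3.1), (3.4) and (3.5) imply
$$\varepsilon<\frac{V_N}{\Delta_0}=O\bigl(\kappa(1+\Psi)(1+\Psi+\Lambda)e^{-\nu\Lambda/2}\bigr)=O\bigl(\kappa(1+\Psi)^2e^{-\nu\Lambda/4}\bigr).$$
This bounds $\Lambda$. Using (3.1) and (3.5) again, we get
$$\Lambda=O(\ell),\qquad S=O(\kappa(\ell+\Psi)),\qquad \sum_{k<N}\chi_k\ln\tau_k=O(\ell+\Psi).\tag{3.6}$$

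Fix $\bar\tau\ge7$, and divide the iterations $k<N$ into three groups.

- There are at most $\Lambda$ secant iterations.
- By (3.6), there are $O((\ell+\Psi)/\ln\bar\tau)$ averaging iterations with $\tau_k>\bar\tau$.
- In each remaining iteration, (2.2) gives $\lambda_k\delta_k/h_k=\delta_k/(8\gamma_k)\ge c/(8\bar\tau)$. By the Cauchy–Schwarz inequality, their number is at most
$$\sqrt{\frac{8\bar\tau}c}\sum_{k<N}\sqrt{\lambda_k\frac{\delta_k}{h_k}}\le\sqrt{\frac{8\bar\tau}{c}\Lambda S}.$$

Altogether,
$$N=O\left(\frac{\Psi}{\ln\bar\tau}+\sqrt{\bar\tau\kappa\ell(\ell+\Psi)}\right).$$
Let $\zeta=\Psi/(\kappa\ell)$ and choose $\bar\tau=7\sqrt{2+\zeta}$. The first term is then $O(T)$. If $\zeta\le1$, then $\bar\tau$ is bounded and the second term is $O(T)$. If $\zeta>1$, then $\ell\le\Psi$, and the second term is $O(\Psi\zeta^{-1/4})=O(\Psi/\ln(2+\zeta))$. Hence $N=O(T)$. □

The cost of a single search is also independent of the conditioning of $M$ and $B_k$.

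**Lemma 3** *Under (A1), each search of Algorithm [ANL] can be carried out with $O(\ln2\kappa)$ evaluations of $f$ and $\nabla f$, without knowledge of $M$ or $\kappa$.*

*Proof.* Let $\phi(t)=f(x+td)$, $G=-\phi'(0)$ and $D=d^TMd$. The difference quotients of $\phi'$ lie in $[D/\kappa,D]$. We may suppose that $0$ is not admissible, and then $b_1\le G/2$ in both kinds of search.

The second inequality of (2.1) holds exactly for $t\ge t'$, for some $t'\le\kappa G/D$. The first holds exactly for $t\le t''$, for some $t''$. The function $\phi(t)+b_1t$ attains its minimum to the right of $t'$, and the minimum is at most $\phi(0)-(G-b_1)^2/(2D)$. Over a further distance $u$ the function increases by at most $Du^2/2$. Therefore $t''-t'\ge(G-b_1)/D\ge G/(2D)$.

If $1$ is not admissible, start from $t=G/(\phi'(1)-\phi'(0))\in[G/D,\kappa G/D]$, and double $t$ until $t\ge t'$. This takes $O(\ln2\kappa)$ trials and ends with $t\le2\kappa G/D$. Bisection of $[0,t]$, if needed, finds a point of $[t',t'']$ in $O(\ln2\kappa)$ further trials. □

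### 3.2. Optimality of the bound

We next show that neither term of $T$ can be improved. The proof uses a tridiagonal quadratic function and the resisting oracle of [12, 13], with a scaling adapted to $\psi$.

**Theorem 3** *Let $\kappa\ge2$, $\Psi\ge0$ and $0<\varepsilon\le1/(2+\kappa+\Psi)$. Define $\ell$ and $T$ from these numbers as in (1.3), and let $n\ge T$. Consider any deterministic method that starts at $x_0=0$ and chooses each point from the values of $f$ and $\nabla f$ at the earlier points. Then there is a quadratic function satisfying (A1) with this $\kappa$ and with $\psi(I)\le\Psi$, such that none of the first $T/112-2$ points satisfies (1.1).*

*If the method instead chooses lines, and is told $f$ and $\nabla f$ on each whole line, then for some such function none of the first $T/224-1$ lines contains a point satisfying (1.1).*

*Proof.* Let $R\ge\sqrt2$ and $b>0$ be parameters with $R\ell\le T$. Set
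$$m=\lfloor R\ell/28\rfloor,\qquad q=\frac{R-1}{R+1},\qquad Q=(q^{|i-j|})_{i,j=1}^m,\qquad A=bQ^{-1}.$$
We will choose $R$ with $R\ell\ge T/4$, so there is nothing to prove unless $m\ge2$.

The Toeplitz matrix $Q$ has the symbol $(1-q^2)/(1-2q\cos t+q^2)\in[1/R,R]$, and its inverse is tridiagonal. Thus the eigenvalues of $A$ lie in $[b/R,bR]$, and $\operatorname{tr}A^{-1}=m/b$. For a matrix $U=(u_1,\dots,u_m)$ with orthonormal columns, define
$$f(x)=\tfrac12\|x\|^2+\tfrac12x^TU(A-I)U^Tx-u_1^Tx .$$

Fix $u_1$. When the method presents its $j$-th point, $j\le m-1$, choose $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to the first $j$ points. This is possible because $n\ge2m$. The $j$-th point is then orthogonal to $u_{j+1},\dots,u_m$. Since $A$ is tridiagonal, the value and gradient there depend only on $u_1,\dots,u_{j+1}$, so the construction is consistent.

Each of the first $m-1$ points $x$ has $u_m^Tx=0$, whereas $u_m^Tx_*=q^{m-1}/b$. The Cauchy–Schwarz inequality gives
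$$f(x)-f_*\ge\frac{(u_m^Tx_*)^2}{2(A^{-1})_{mm}}=\frac{q^{2(m-1)}}{2b}=q^{2(m-1)}\bigl(f(0)-f_*\bigr).$$
We have $\ln(1/q)\le2/(R-1)\le7/R$ and $\ell\le2\ln(1/\varepsilon)$. Hence $q^{2(m-1)}>e^{-\ell/2}\ge\varepsilon$, and none of these points satisfies (1.1).

Define $M$ by replacing each eigenvalue $\xi$ of $\nabla^2f$ by the point of $[\xi,\kappa\xi]$ nearest to $1$. Then (A1) holds. The contribution of $\xi$ to $\psi(I)$ is zero if $1/\kappa\le\xi\le1$, at most $1/(\kappa\xi)$ if $\xi<1/\kappa$, and at most $\ln\xi$ if $\xi>1$. Therefore
$$\psi(I)\le\frac m{\kappa b}+m\max(0,\ln bR).\tag{3.7}$$

With $\zeta=\Psi/(\kappa\ell)$, each of the following choices has $R\ge\sqrt2$, $R\ell\le T$ and $\psi(I)\le\Psi$.

(i) Take $R=\sqrt\kappa$ and $b=1/R$. Then $M=I$ and $\psi(I)=0$.

(ii) If $\Psi\ge\ell$, take $R=\sqrt{\kappa\Psi/\ell}$ and $b=1/R$. Then (3.7) gives $\psi(I)\le mR/\kappa\le\Psi$.

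(iii) If $\zeta\ge1$, take $R=\kappa\zeta/\ln(2+\zeta)$ and $b=1/\kappa$. Then (3.7) gives $\psi(I)\le2m\ln(2+\zeta)\le\Psi$.

The corresponding values of $R\ell$ are $\sqrt\kappa\,\ell$, $\sqrt{\kappa\ell\Psi}$ and $\Psi/\ln(2+\zeta)$, and their sum is at least $T$. If (ii) is unavailable, the second value is at most the first. If (iii) is unavailable, the third is at most twice the second. So the best available choice has $R\ell\ge T/4$, and $m-1\ge T/112-2$.

Finally, a quadratic function and its gradient are determined on a line by their values at two points of it. The assertion about lines follows by counting each line as two points, since the line through two points orthogonal to $u_m$ is orthogonal to $u_m$. □

### 3.3. Q-superlinear convergence

We add the standard local assumption.

**(A2)** The Hessian of $f$ exists and is Lipschitz continuous near $x_*$.

**Theorem 4** *Suppose that (A1) and (A2) hold and that Algorithm [ANL] does not stop. Then, for all sufficiently large $k$, we have $\bar x_k=x_k$, $\alpha_k=1$ and $B_{k+1}=\tilde B_k$. The sequence $\{x_k\}$ converges q-superlinearly to $x_*$.*

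*Proof.* By Theorem 2, $\Delta_k$ tends to zero at least geometrically. Since $f(\bar x_k)\le f(x_k)$, the numbers
$$\sigma_k=\max(\|\bar x_k-x_*\|,\|x_{k+1}-x_*\|)$$
are summable.

From now on we define $\psi$, $\rho_k$ and $\theta_k$ with $M=\nabla^2f(x_*)$, and implied constants may depend on the problem. By (A2), $y_k=Ms_k+O(\sigma_k\|s_k\|)$. Hence
$$\theta_k=1+O(\sigma_k),\qquad \frac{s_k^Ty_k}{s_k^TMs_k}=1+O(\sigma_k).$$
Choose $j$ so that $\|x_k-x_*\|_M^2\le4\Delta_k$ and $s_k^Ty_k\le2s_k^TMs_k$ for all $k\ge j$. Following [2], put
$$p_k=\frac{\|B_ks_k\|_{M^{-1}}^2}{s_k^TB_ks_k}=\frac{\|g_k\|^2_{M^{-1}}}{\gamma_k},\qquad q_k=\frac{s_k^TB_ks_k}{s_k^TMs_k}.$$
The Cauchy–Schwarz inequality gives $p_k\ge q_k$. Let $\omega_k=1$ in an averaging iteration, and let
$$\omega_k=(p_k-q_k)+(q_k-1-\ln q_k)\ge0$$
in a secant iteration. We claim that, for $k\ge j$,
$$\psi(B_{k+1})\le\psi(B_k)-\frac14(\lambda_k\rho_k+\omega_k)+\frac{21}c\frac{\delta_k}{h_k}+O(\sigma_k).\tag{3.8}$$

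In an averaging iteration we use (2.7). If $\tau_k>7$, then $\lambda_k-\frac12\ln\tau_k\le-\frac14$. If $\tau_k\le7$, then (2.2) gives $\delta_k\ge ch_k/28$, so that $\lambda_k\le-\frac14+21\delta_k/(ch_k)$. Both cases give (3.8).

In a secant iteration,
$$\psi(\tilde B_k)-\psi(B_k)=\theta_k-p_k-\ln\frac{s_k^Ty_k}{s_k^TB_ks_k}=-\omega_k+O(\sigma_k).\tag{3.9}$$
Since $\psi$ is convex, both choices of $B_{k+1}$ satisfy $\psi(B_{k+1})\le\psi(B_k)-\omega_k/2+O(\sigma_k)$. To obtain (3.8), it is therefore enough to show
$$\rho_k\le\omega_k+\frac{64}c\frac{\delta_k}{h_k}.$$
Here $\rho_k=p_k\gamma_k/h_k\le p_k/4$, and there are three cases.

- If $p_k\ge4$, then $\omega_k\ge p_k-1-\ln p_k\ge p_k/4\ge\rho_k$.
- If $p_k<4$ and $q_k\le1/8$, then $\omega_k\ge\ln8-1>1>\rho_k$.
- If $p_k<4$ and $q_k>1/8$, then (2.2) gives $\delta_k\ge c\gamma_k/16$, so $\rho_k\le4\gamma_k/h_k\le64\delta_k/(ch_k)$.

This proves (3.8).

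Sum (3.8) from $j$ to $N-1$, and apply Lemma 2 with $\kappa=2$. Since $\nu=c/1000$, we obtain
$$P+\sum_{k=j}^{N-1}\omega_k\le O(1)+\frac{84}cS\le O(1)+0.84\,P$$
uniformly in $N$. Hence $\sum\lambda_k\rho_k$, $\sum\omega_k$ and $\sum\delta_k/h_k$ are finite.

It follows that there are only finitely many averaging iterations, and that $\rho_k\to0$, $p_k\to1$ and $q_k\to1$. By (3.8) and (3.9), $\psi(B_k)$ and $\psi(\tilde B_k)$ are bounded, so these matrices and their inverses are bounded.

We now check the three assertions for large $k$. First, $s_k^Ty_k/s_k^TB_ks_k\to1$ and $g_k^T\tilde B_k^{-1}g_k=O(\rho_kh_k)=o(h_k)$. Thus (2.3) holds and $B_{k+1}=\tilde B_k$.

Second, $a_k=g_{k-1}$, and $f(x_k)\le f(\bar x_{k-1})$ implies $\|\nabla f(x_k)\|=O(\|g_{k-1}\|)$. Hence
$$\nabla f(x_k)^TB_k^{-1}a_k=O(\rho_{k-1}h_{k-1})=o(h_k),$$
and Step 1 returns $t_k=0$.

Third, $d_k=-B_k^{-1}g_k$ satisfies
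$$\frac{\|(B_k-M)d_k\|_{M^{-1}}^2}{\|d_k\|_M^2}=p_kq_k-2q_k+1\to0,$$
which is the condition of Dennis and Moré [3]. Taylor expansion now gives
$$f(x_k+d_k)-f(x_k)=-(\tfrac12+o(1))\gamma_k,\qquad \|\nabla f(x_k+d_k)\|=o(\|g_k\|).$$
Since $c_1<1/2$, the unit step is admissible. Therefore $\alpha_k=1$ and $\|\nabla f(x_{k+1})\|=o(\|\nabla f(x_k)\|)$, which is q-superlinear convergence under (A1). □

### 3.4. Examples

We record three consequences of Theorem 2. In each of them, $\ell$ is as in (1.3).

**The best metric.** For fixed $\kappa$ and $\Psi$, we have $T=(1+o(1))\sqrt\kappa\ln(1/\varepsilon)$ as $\varepsilon\to0$. So, from any initial matrix, the leading term of the bound is that of Nesterov's method in the best metric, up to a constant factor. At every accuracy, $T\le2(\Psi+\kappa\ell)$, which may be compared with the BFGS bound of [6].

**The Euclidean metric.** Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $B_{\rm in}=LI$. Taking $M=LI$ gives $\Psi=0$ and the dimension-free bound $O(\sqrt{L/\mu}\,\ell)$.

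**A stiff penalty.** Let
$$f(x)=f_1(x)+\tfrac12\|Wx-v\|^2,$$
where $f_1$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $W$ has rank $r$. The method sees only $f$ and $\nabla f$. Condition (A1) holds with $M=LI+W^TW$ and $\kappa=L/\mu$. For $B_{\rm in}=LI$ we have $\operatorname{tr}(M^{-1}B_{\rm in})\le n$, and hence
$$\Psi\le r\ln(1+\|W\|^2/L).$$
The method needs $O\bigl(\Psi+\sqrt{(L/\mu)\,\ell(\ell+\Psi)}\bigr)$ searches. This bound is logarithmic in the size of the penalty, accelerated in $L/\mu$, and independent of $n$. The standard bound for Nesterov's method is proportional to $\sqrt{(L+\|W\|^2)/\mu}$, and the BFGS bound above is linear in $L/\mu$.

## 4. Concluding Remarks

The general form (1.2) allows the matrix $C$ to differ from the previous approximation. We have used this freedom to subtract a small multiple of $a_{k+1}a_{k+1}^T$. The subtraction reduces $\psi$ in proportion to the quantity that obstructs acceleration. The total deterioration before (1.1) is reached is only $O(\ell)$, however many iterations are needed. These two facts give the bound $T$, and the same estimates show that the method turns into the BFGS method near the solution.

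We close with three remarks on scope. First, optimality refers to the number of line searches, to the parameters $(\kappa,\Psi,\varepsilon)$, and to the range stated in Theorem 3. For evaluations of $f$ and $\nabla f$, our upper and lower bounds differ by a factor $O(\ln2\kappa)$. In small dimensions, other methods can have better bounds.

Second, $\Psi$ depends on the scale of $B_{\rm in}$, as it does in the bounds for the BFGS method. An initial matrix that is too small in all directions gives a value of $\Psi$ proportional to $n$.

Third, the constants have been chosen to keep the proofs short, and we make no claim about numerical performance.
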